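# The Cross-Entropy Method for Rare Events: Critical Quantiles for Monotone Models and Optimal Sample Sizes for Gamma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilevel cross-entropy (CE) method approaches a rare event $\{M(Y)\ge x\}$, of probability $\ell$, through a sequence of $(1-\rho)$-quantiles. Homem-de-Mello and Rubinstein proved that it terminates if $\rho$ may be lowered and the sample size $N$ raised as needed, with no bound on either. We give sharp bounds when $Y$ has a fixed number $n$ of independent components and $M(Y)$ has no atoms.

Suppose first that expectations are exact, that $n\ge2$, and that the inputs come from a steep natural exponential family of positive densities on $(0,\infty)$. A single $\rho$ then serves all monotone $M$ and all $x$ if and only if the variance function is of quadratic order. For exponential inputs the admissible values are exactly $\rho\le e^{-n}$, and for $\rho<e^{-n}$ the worst-case number of iterations is of order $(\ln\ln(1/\ell))^n$.

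For the sampled method we take gamma inputs of shape $\alpha\ge1$ and monotone piecewise linear networks. With $\rho<e^{-\alpha n}$, or with any $\rho$ and a safeguard on the levels, the relative error vanishes in probability as $x\to\infty$ whenever $N/x^\kappa\to\infty$, for an explicit $\kappa$. No importance sampling parameter achieves this with $N=O(x^\kappa)$.

## 1 Introduction

Many questions about reliability and delay ask for the probability $\ell(x)$ that a performance measure $M(Y)$ exceeds a high level $x$. Crude Monte Carlo needs about $1/\ell(x)$ runs to answer them. Importance sampling can do much better, but only with a good change of measure. The *cross-entropy* (CE) method learns one in stages. At each stage it draws $N$ points, keeps the best fraction $\rho$, and refits the sampling density to them.

The basic convergence result is due to Homem-de-Mello and Rubinstein [10, Propositions 5.1 and 5.3]; see also [7, 9]. They observed that the levels can stall when $\rho$ is fixed. They therefore lower $\rho$ until the level rises by a prescribed amount, raise $N$ when this is impossible, and prove finite termination. The result is very general. However, it does not say how small $\rho$ or how large $N$ will become, nor how large $N$ must be for the output to be accurate. In particular, it does not show that the method is cheaper than crude Monte Carlo.

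Later work has treated parts of this problem. Ghazal, Ben Rached and Al-Naffouri [6] study one outage model from wireless communications. They show that the iteration with exact expectations terminates for small fixed $\rho$ and stalls for large $\rho$. Beh, Shadmi and Simatos [3] and Beh, Morio and Simatos [2] analyze sample sizes for Gaussian CE schemes in high dimension, with $\ell$ bounded away from zero. The efficiency of the exact CE-optimal parameter in particular models is studied in [4, 12]. Tuffin and Ridder [14] introduce efficiency criteria for learned parameters. Necessary and sufficient sample sizes for a *given* sampling density are found in [5, 13].

We first ask when a fixed $\rho$ is enough if expectations are exact (section 5). Throughout, $M(Y)$ has no atoms. After a short bound for general families, we turn to monotone $M$ and steep natural exponential families of positive densities on $(0,\infty)$. For $n\ge2$ independent inputs, one $\rho$ works for all such $M$ and all $x$ exactly when the variance function is comparable to the square of the mean. For exponential inputs the critical value is $e^{-n}$. Below it, the worst-case number of iterations has order $(\ln\ln(1/\ell))^n$.

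We then study the sampled algorithm as $x\to\infty$ with the model fixed (section 6). Here the inputs are gamma with shape $\alpha\ge1$, and $M$ is continuous, monotone and within a bounded distance of a piecewise linear network function. Longest and shortest paths are examples, and the rare event need not be convex or have a unique most likely point.

For these models we identify an exponent $\kappa\in[1,\alpha n]$. If $N/x^\kappa\to\infty$, then with probability tending to one the algorithm stops after $\Theta(\ln x)$ iterations, and it estimates both the CE-optimal parameter and $\ell(x)$ with vanishing relative error. This holds for the original algorithm if $\rho<e^{-\alpha n}$. It holds for every $\rho$ if the safeguard of [10] is applied to $\ln M$. Conversely, with $N=O(x^\kappa)$ no parameter in the family gives a consistent estimator. Learning the parameter therefore costs only a factor $\ln x\sim\ln\ln(1/\ell)$ over being given the best one. We know of no earlier matching bounds for the complete multilevel procedure on these models.

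Sections 2 and 3 fix the notation and the algorithms, and section 4 gives two motivating examples. Section 7 computes $\kappa$ for the flow line of [10] and treats heavy-tailed inputs.

## 2 Background

### 2.1 Importance Sampling and the CE Parameter

Let $Y=(Y_1,\dots,Y_n)$ have density $f(\cdot,u)$, from a family $\{f(\cdot,v)\}$ of densities that are positive on a common set. We always assume that $M$ is a Borel function and that $M(Y)$ has no atoms. Write
$$A_\gamma=\{y:M(y)\ge\gamma\},\qquad \ell(\gamma)=P_u(A_\gamma),\qquad \mu_\gamma=P_u(\,\cdot\mid A_\gamma).$$
We consider only targets $x$ with $\ell(x)>0$, and put $L=\ln(1/\ell(x))$. The integral of $\varphi$ under $\mu_\gamma$ is written $\mu_\gamma(\varphi)$, and $|y|$ is the $\ell_1$ norm.

With $W(y,v)=f(y,u)/f(y,v)$, the importance sampling estimator is
$$\hat\ell=\frac1N\sum_{j=1}^N I_{\{M(Z_j)\ge x\}}W(Z_j,v),\qquad Z_j\ \text{i.i.d. from } f(\cdot,v).\tag{2.1}$$
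The squared coefficient of variation of one summand is called the SCV. The *CE-optimal parameter* $v(\gamma)$, which we assume to exist, minimizes the Kullback–Leibler divergence $\mathcal D(\mu_\gamma,P_v)$ over $v$.

### 2.2 Natural Exponential Families and Monotone Models

**Assumption 1.** The $Y_i$ are i.i.d., with a density $f$ that is carried by and positive on $(0,\infty)$. The cumulant function $\psi(\theta)=\ln Ee^{\theta Y_1}$ is finite on an interval $[0,\theta^*)$, $0<\theta^*\le\infty$, and is steep: $\psi'(\theta)\to\infty$ as $\theta\uparrow\theta^*$. The family consists of the products of the densities $e^{\theta y-\psi(\theta)}f(y)$.

We index each factor by its mean $v=\psi'(\theta)$, and write $\theta(v)$ for the inverse map. The *variance function* is $V(v)=\psi''(\theta(v))$. The letter $u$ denotes both the nominal mean and the vector $(u,\dots,u)$. For these families $v(\gamma)$ is the mean of $\mu_\gamma$ [10, Proposition 3.1]. The *exponential case* is $f(y)=e^{-y}$. Unequal scales can be absorbed into $M$.

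We call $M$ *monotone* if it is nondecreasing in each coordinate. Then $z\in A_\gamma$ implies $\{y\ge z\}\subset A_\gamma$.

**Lemma 2.1** *Suppose that Assumption 1 holds, $M$ is monotone and $\ell(\gamma)>0$. Then, for $0<\theta<\theta^*$,*
$$u\le v_i(\gamma)\le\big[\psi(\theta)+\ln(1/\ell(\gamma))\big]/\theta .$$
*In the exponential case $v_i(\gamma)\le1+\ln(1/\ell(\gamma))$. In that case, if $w\in(0,\infty)^n$ and $\sum_iy_i/w_i\ge s$ on $A_\gamma$, then also $\sum_iv_i(\gamma)/w_i\ge s+1/w_1$.*

**Proof.** Given the other coordinates, $A_\gamma$ restricts $Y_i$ to a right half-line. This gives the lower bound. Jensen's inequality gives $e^{\theta v_i(\gamma)}\le e^{\psi(\theta)}/\ell(\gamma)$.

In the exponential case, use $Y_i\le a+(Y_i-a)_+$ with $a=\ln(1/\ell(\gamma))$, and note that $E(Y_i-a)_+=\ell(\gamma)$. For the last claim, let $\xi$ be the left endpoint of the half-line for $Y_1$. The point $(\xi,Y_2,\dots,Y_n)$ lies in the closure of $A_\gamma$, and $Y_1-\xi$ has conditional mean one. ∎

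## 3 The Algorithms

The deterministic version uses exact expectations and a fixed $\rho\in(0,1)$.

**Algorithm 3.1**

1. Put $v_0=u$ and $t=0$.
2. Choose any $\gamma_t$ with $P_{v_t}(A_{\gamma_t})=\rho$.
3. If $\gamma_t\ge x$, put $T=t$, return $v(x)$ and stop. Otherwise put $v_{t+1}=v(\gamma_t)$, increase $t$ by one and go to step 2.

The sampled version, which we use for gamma families, has an optional safeguard with a parameter $\delta>0$.

**Algorithm 3.2**

1. Put $\hat v_0=u$ and $t=0$.
2. Draw $Z_1,\dots,Z_N$ from $f(\cdot,\hat v_t)$. Let $\hat\gamma_t$ be the $k$-th largest of the values $M(Z_j)$, where $k=\lfloor\rho N\rfloor+1$.
3. (Optional safeguard, for $t\ge1$.) Let $g_t=\min\{x,e^\delta\hat\gamma_{t-1}\}$. If $\hat\gamma_t<g_t$, replace $\hat\gamma_t$ by the smallest $M(Z_j)$ that is at least $g_t$. If there is none, enlarge $N$ and go to step 2.
4. Call $Z_j$ *elite* if $M(Z_j)\ge\min\{x,\hat\gamma_t\}$. Let $\hat v_{t+1}$ be the average of the elite points with weights proportional to $W(Z_j,\hat v_t)$.
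5. If $\hat\gamma_t<x$, increase $t$ by one and go to step 2. Otherwise put $T=t$ and $\hat v=\hat v_{T+1}$, and compute (2.1) with $v=\hat v$ from $N$ new points.

Without step 3 this is Algorithm 3.1 of [10]. With step 3 it is their Algorithm 5.2 for the equivalent event $\{\ln M\ge\ln x\}$, with $\rho$ lowered as little as possible.

## 4 Examples

The following two examples, both in the exponential case, show what a convergence result has to overcome.

**Example 4.1** (from [10, Example 4.4]). Let $M(y)=\min_iy_i$ and $q=\ln(1/\rho)/n$. Then $v_i(\gamma)=\gamma+1$, so Algorithm 3.1 gives $\gamma_0=q$ and $\gamma_{t+1}=q(\gamma_t+1)$. If $\rho>e^{-n}$, the levels stay below $q/(1-q)$. We shall see that no monotone model requires a smaller $\rho$ than this one.

**Example 4.2** Let $M(y)=\max\{y_1+y_2,y_3\}$ and $x\ge2$. Then $(x+1)e^{-x}\le\ell(x)\le(x+2)e^{-x}$, and
$$v_3(x)\le\frac{E_u[Y_3;Y_3\ge x]+P_u(Y_1+Y_2\ge x)}{\ell(x)}\le2 .$$
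The Cauchy–Schwarz inequality on $\{Y_3\ge x\}$ shows that every $v$ has
$$1+\mathrm{SCV}\ge e^{x/v_3}/(x+2)^2 .$$
So the CE-optimal parameter has an exponentially large SCV. On the other hand, $v=(x,x,x)$ gives $W\le x^3e^{1-x}$ on $A_x$, hence $1+\mathrm{SCV}\le ex^2$. A variance-minimizing parameter must therefore have $v_3\ge cx/\ln x$ for a constant $c>0$.

Nevertheless, Theorem 6.1 will show that Algorithm 3.2 is consistent here when $\rho<e^{-3}$ and $N/x\to\infty$. Its proof cannot rest on the variance of the estimator. That a huge variance can be harmless in this way was pointed out by Bai, Huang, Lam and Zhao [1].

## 5 Convergence with a Fixed Quantile

We begin with an observation that needs neither Assumption 1 nor monotonicity.

**Proposition 5.1** *Suppose that $\mathcal D(\mu_\gamma,P_{v(\gamma)})\le D$ for all $\gamma<x$, and that $\rho\le e^{-2D}/4$. Then Algorithm 3.1 stops with $T\le\log_2(1/\ell(x))$.*

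**Proof.** Let $\gamma_t<x$ and $q=\mu_{\gamma_t}(A_{\gamma_{t+1}})$. The data-processing inequality gives
$$D\ge q\ln\frac q\rho+(1-q)\ln\frac{1-q}{1-\rho}\ge q\ln\frac1\rho-\ln2,$$
so $q\le1/2$. The sets $A_\gamma$ are nested, and therefore $\ell(\gamma_{t+1})\le\ell(\gamma_t)/2$. Since $\ell(\gamma_0)=\rho\le1/2$, we obtain $\ell(x)\le2^{-t-1}$ for every $t<T$. ∎

By Jensen's inequality, one can take $D=\ln(1+s)$ if at every level some parameter has SCV at most $s$. This choice of $\rho$ usually deteriorates as $x$ grows. For monotone models we remove the dependence on $x$ by showing that each parameter exceeds every earlier one, by a fixed factor, in some coordinate.

**Lemma 5.2** *Under Assumption 1, let $\lambda>1$ and $R\ge1$. Suppose that for every $\gamma<x$ we have $v(\gamma)\in[u,Ru]^n$ and*
$$w\in[u,Ru]^n,\quad P_w(A_\gamma)\le\rho\quad\Longrightarrow\quad\sum_i\frac{v_i(\gamma)}{w_i}\ge\lambda n.\tag{5.1}$$
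*Then the levels of Algorithm 3.1 increase, and $T+1\le(1+\log_\lambda R)^n$.*

**Proof.** Taking $w=v(\gamma)$ in (5.1) shows that $P_{v(\gamma)}(A_\gamma)>\rho$. Hence the levels increase.

For $s<t\le T$ it follows that $P_{v_s}(A_{\gamma_{t-1}})\le\rho$. By (5.1), some coordinate satisfies $v_{t,i}\ge\lambda v_{s,i}$. The integer vectors $(\lfloor\log_\lambda(v_{t,i}/u)\rfloor)_{i\le n}$ are therefore distinct. There are at most $(1+\log_\lambda R)^n$ possible values for them. ∎

We can now determine the families for which a fixed $\rho$ suffices.

**Theorem 5.3** *Suppose that Assumption 1 holds and $n\ge2$. The following are equivalent.*

*(a) For some $\rho$, Algorithm 3.1 stops for every monotone $M$ and every $x$.*

*(b) For some $\rho$, it stops for every $x$ when $M(y)=\max\{y_1,y_2\}$.*

*(c) There are $a_1,a_2>0$ such that $a_1v^2\le V(v)\le a_2v^2$ for all $v\ge u$.*

*Under (c) there is a constant $C$, depending only on $f$, such that every $\rho\le e^{-Cn}$ works in (a), with $T\le(C+\log_2(1+L))^n$.*

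**Proof.** Clearly (a) implies (b). Below, a scalar subscript on $P$ refers to one coordinate.

*(c) implies (a).* Let $v\ge u$, $z\ge0$ and $w=\max\{v,2z\}$. Put $c=1/(8+8a_2)$. The Paley–Zygmund inequality gives $P_w(Y_1\ge w/2)\ge2c$, and Markov's inequality gives $P_w(Y_1>w/c)\le c$. Thus $P_w$ gives mass at least $c$ to $[w/2,w/c]$.

Since $\theta'=1/V$, we have $0\le\theta(w)-\theta(v)\le1/(a_1v)$. As $\psi$ is increasing, $dP_v/dP_w\ge e^{-y/(a_1v)}$. Hence
$$P_v(Y_1\ge z)\ge c\,e^{-w/(a_1cv)}\ge e^{-C_1(1+z/v)}$$
for a constant $C_1$.

Now let $\rho\le e^{-3C_1n}$, and let $w\ge u$ be a vector with $P_w(A_\gamma)\le\rho$. Every $z\in A_\gamma$ has $P_w(Y\ge z)\le\rho$, and so $\sum_iz_i/w_i\ge2n$. Averaging over $\mu_\gamma$ gives (5.1) with $\lambda=2$. By Lemma 2.1 we may take $R=O(1+L)$. Lemma 5.2 now gives (a) and the bound on $T$.

*(b) implies (c).* Let $p(\gamma)=P_u(Y_1\ge\gamma)$ and $s(\gamma)=E_u[Y_1\mid Y_1\ge\gamma]$. The function $s$ is continuous, nondecreasing and unbounded. For $M=\max\{y_1,y_2\}$,
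$$v_1(\gamma)=v_2(\gamma)\le\frac{s(\gamma)+u}{2-p(\gamma)} .$$
The right side is at most $0.6\,s(\gamma)$ for large $\gamma$, and is bounded for the remaining $\gamma$. So for large $x$, the first two coordinates of every $v_t$ are at most $w:=0.6\,s(x)$.

At termination $P_{v_T}(A_x)\ge\rho$. The family is stochastically increasing in its mean, so $P_w(Y_1\ge x)\ge\rho/2$. With $\theta=\theta(w)$, Jensen's inequality gives
$$P_w\big(Y_1<0.9\,s(x)\mid Y_1\ge x\big)\le\frac{e^{0.9\theta s(x)}}{E_u[e^{\theta Y_1}\mid Y_1\ge x]}\le e^{-0.1\theta s(x)}\longrightarrow0 .$$
Every large $w$ arises from some $x$. With $c=\rho/4$, we conclude that
$$P_w(Y_1\ge1.5w)\ge c\quad\text{for all large }w.\tag{5.2}$$
In particular $V(w)\ge cw^2/4$.

For the upper bound let $w'=2w/c$. The event $\{Y_1\ge w'\}$ has probability at least $c$ under $P_{w'}$, by (5.2), and at most $c/2$ under $P_w$. Pinsker's inequality gives
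$$c^2/2\le\mathcal D(P_{w'},P_w)\le(\theta(w')-\theta(w))\,w'.$$
So $h=c^2/(2w')$ satisfies $\theta(w)+h\le\theta(w')$, and
$$\ln E_we^{hY_1}=\psi(\theta(w)+h)-\psi(\theta(w))\le hw'\le1 .$$
Thus $V(w)\le E_wY_1^2\le2e/h^2=O(w^2)$. On bounded intervals $V$ is continuous and positive, which completes the proof. ∎

Gamma families satisfy (c). The inverse Gaussian family, whose variance function is cubic, does not. Neither does any family with $\theta^*=\infty$, such as that of the half-normal density, because (c) makes $\theta^*=\int_u^\infty dv/V(v)$ finite.

In the exponential case both the critical quantile and the number of iterations can be identified.

**Theorem 5.4** *Consider the exponential case, with $n\ge1$.*

*(i) Algorithm 3.1 stops for every monotone $M$ and every $x$ if and only if $\rho\le e^{-n}$. In that case*
$$T+1\le\Big(1+\frac{\ln(1+L)}{\ln\lambda}\Big)^n,\qquad\lambda=\frac1n\Big(\ln\frac1\rho+\frac1{1+L}\Big).$$

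*(ii) For $\rho<e^{-n}$ the order $(\ln L)^n$ is attained: there are $c=c(n,\rho)>0$ and monotone problems with arbitrarily large $L$ for which $T\ge c(\ln L)^n$.*

**Proof.** (i) Necessity is Example 4.1. For sufficiency, let $P_w(A_\gamma)\le\rho$. Since $P_w(Y\ge z)=\exp(-\sum_iz_i/w_i)$, we have $\sum_iz_i/w_i\ge\ln(1/\rho)$ on $A_\gamma$. Lemma 2.1 now gives the hypotheses of Lemma 5.2, with $R=1+L$ and the stated $\lambda>1$.

(ii) We make the algorithm count through a grid. Fix $Q>3$ with $ne^{-Q/3}<\rho$, and let $J$ be large and even. Let $\mathcal J$ consist of the vectors $j\in\{0,\dots,J\}^n$ in which every entry after an odd entry is zero. Order $\mathcal J$ lexicographically. Its size $m$ is at least $(J/2)^n$.

Let $j<j'$ be consecutive in $\mathcal J$, and let $j''>j'$. We claim that
$$j''_i>\max\{j_i,j_i'\}\quad\text{for some }i.\tag{5.3}$$
Take the first $i$ at which $j''$ and $j'$ differ, so that $j''_i>j'_i$. If (5.3) fails, then $j_i>j'_i$. Thus $j$ and $j'$ first differ at some $h<i$, and $j_1,\dots,j_h$ are even because $j_i>0$. The vector $(j_1,\dots,j_{h-1},j_h+1,0,\dots,0)$ belongs to $\mathcal J$ and lies in $(j,j']$, so it equals $j'$. Then $j''_h=j'_h$ is odd. This forces $j''_i=0$, a contradiction.

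Map each $j$ to the point $z$ with $z_i=Q^{j_i+2J(n+1-i)}$. Call the points $z^1,\dots,z^m$ in order, and put $z^0=0$. For large $J$ we have $|z^{t+1}|-|z^t|\ge Q^{2J}$. Define
$$M(y)=\max\{t:y\ge z^t\}+\frac{y_1}{1+y_1},\qquad x=m .$$
This function is monotone, $M(Y)$ has no atoms, and $Q^{2J}\le L=|z^m|\le nQ^{(2n+1)J}$.

Let $0\le t<m$ and $t\le\gamma<t+1$. The set $A_\gamma$ is the union of the orthants $\{y\ge z^s\}$, $s>t$, and one more orthant whose corner agrees with $z^t$ outside the first coordinate. Summing over these orthants gives, for $i\ge2$ and large $J$,
$$v_i(\gamma)\le(z_i^t+1)+(z_i^{t+1}+1)+\sum_{s\ge t+2}(z^s_i+1)e^{-Q^{2J}}\le3\max\{z_i^t,z_i^{t+1}\}.$$
By Lemma 2.1, also $v_1(\gamma)\le1+|z^{t+1}|\le3z_1^{t+1}$.

By (5.3), or directly if $t=0$, each $y\in A_{t+2}$ has a coordinate with $y_i\ge Q\max\{z_i^t,z_i^{t+1}\}$. Hence $P_{v(\gamma)}(A_{t+2})\le ne^{-Q/3}<\rho$, and the level following $\gamma$ is below $t+2$. Also $P_u(A_1)\le e^{-Q}<\rho$, so $0<\gamma_0<1$. By induction $\gamma_t<t+1$. Therefore $T\ge m\ge c(\ln L)^n$. ∎

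Part (i) extends beyond exponential inputs. Independent nonnegative inputs with distribution functions $F_i$ can be written as $X_i=F_i^{-1}(1-e^{-Y_i})$, and this preserves monotonicity. Tilting the $Y_i$ is the device behind hazard rate twisting [11] and the transform likelihood ratio method [12]. With that family, $\rho\le e^{-n}$ suffices for every atomless monotone function of the $X_i$.

## 6 Convergence of the Sampled Algorithm

We now let the $Y_i$ be gamma with shape $\alpha\ge1$ and unit scale, so that $u=\alpha$, and allow all means $v\in(0,\infty)^n$. Then
$$W(y,v)=\prod_i\Big(\frac{v_i}\alpha\Big)^\alpha\exp\Big(-|y|+\alpha\sum_i\frac{y_i}{v_i}\Big),\qquad P_v(Y\ge z)\ge\exp\Big(-\alpha\sum_i\frac{z_i}{v_i}\Big).\tag{6.1}$$
The inequality holds because a gamma variable of shape at least one stochastically dominates the exponential variable of the same scale.

**Assumption 2.** The function $M:\mathbb R_+^n\to\mathbb R_+$ is continuous and monotone. There are $b\ge0$ and finitely many nonzero vectors $a_{jl}\in\mathbb R^n_+$ such that
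$$|M-M_0|\le b,\qquad M_0(y)=\max_j\min_l\,a_{jl}\cdot y.\tag{6.2}$$

Every function built from the coordinates by sums, maxima, minima and positive multiples has the form $M_0$. The constant $b$ allows, for instance, deterministic release times.

To define the exponent, let $\Pi_j=\{y\ge0:a_{jl}\cdot y\ge1\text{ for all }l\}$ and consider the linear program $\min\{|y|:y\in\Pi_j\}$. Let $r_j>0$ be its value, $F_j$ its polytope of solutions and $d_j=\dim F_j$. Let $S_j$ be the set of coordinates that do not vanish identically on $F_j$. Put
$$\beta_j=d_j+(\alpha-1)|S_j|,\qquad r=\min_jr_j,\qquad\beta=\max\{\beta_j:r_j=r\}.$$
Call $j$ *leading* if $(r_j,\beta_j)=(r,\beta)$, and define
$$S=\bigcup_{j\text{ leading}}S_j,\qquad\kappa=\alpha|S|-\beta .$$
Since $d_j\le|S_j|-1$, we have $1\le\kappa\le\alpha n$.

In this section $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, $\rho$ and $\delta$, but not on $x$, $N$ or the current level.

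**Theorem 6.1** *Suppose that the inputs are gamma as above and that Assumption 2 holds.*

*(i) Run Algorithm 3.2 either without step 3 and with $\rho<e^{-\alpha n}$, or with step 3 and any $\rho\in(0,1)$, $\delta>0$. Let $x\to\infty$ and $N/x^\kappa\to\infty$. With probability tending to one, $N$ is never enlarged and the algorithm stops with $c\ln x\le T\le C\ln x$. Moreover, in probability,*
$$\frac{\hat\ell}{\ell(x)}\to1,\qquad\frac{|\hat v-v(x)|}{|v(x)|}\to0 .$$

*(ii) For every $B>0$ there is $\varepsilon>0$ such that, for all large $x$, all $N\le Bx^\kappa$ and all $v\in(0,\infty)^n$, the estimator (2.1) satisfies*
$$P\big(\hat\ell\le(1-\varepsilon)\ell(x)\big)\ge\varepsilon .$$

We prove three lemmas first. They describe the laws $\mu_\gamma$, a single update at a high level, and the first few iterations.

### 6.1 The Conditional Distributions

Let $\sigma_i(\gamma)=\gamma$ for $i\in S$ and $\sigma_i(\gamma)=1$ otherwise. Put
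$$\Delta_\gamma(y)=(|y|-r\gamma)_++\sum_{i\notin S}y_i .$$

**Lemma 6.2** *The following hold for all large $\gamma$.*

*(a) $c\gamma^\beta e^{-r\gamma}\le\ell(\gamma)\le C\gamma^\beta e^{-r\gamma}$, and $|y|\ge r(\gamma-b)$ on $A_\gamma$.*

*(b) There is a set $U$ with $\mu_\gamma(e^{c\Delta_\gamma}I_U)\le C$ and $\mu_\gamma((\gamma+\Delta_\gamma)I_{U^c})\le C\gamma^{1-c}$, where $c\le1$.*

*(c) For each leading $j$ there is $D_j\subset A_\gamma$ with $\mu_\gamma(D_j)\ge c$. On $D_j$ we have $c\gamma\le y_i\le C\gamma$ for $i\in S_j$, and $1\le y_i\le2$ otherwise. The projection of $D_j$ on $\mathbb R^S$ has volume at most $C\gamma^{d_j}$.*

*(d) There is a constant $c_1\in(0,1)$ such that $\mu_\gamma(Y_i\ge c_1\sigma_i(\gamma))\ge c_1$ for every $i$.*

**Proof.** Put $g=\gamma-b\ge1$. By (6.2),
$$\bigcup_j(\gamma+b)\Pi_j\subset A_\gamma\subset\bigcup_jg\Pi_j .$$
In particular $|y|\ge rg$ on $A_\gamma$.

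Hoffman's theorem [8] says that the distance from a point to the solution set of a fixed, consistent, finite system of linear inequalities is at most a constant times the largest violation. Apply it to $F_j=\{y\in\Pi_j:\sum_iy_i\le r_j\}$ and rescale. This gives
$$\operatorname{dist}(y,gF_j)\le C(|y|-r_jg),\qquad y\in g\Pi_j.\tag{6.3}$$
For an integer $m\ge0$, consider the part of $g\Pi_j$ where $m\le|y|-r_jg<m+1$. By (6.3), its volume is at most $Cg^{d_j}(1+m)^n$. The nominal density there is at most $Cg^{(\alpha-1)|S_j|}(1+m)^{(\alpha-1)n}e^{-r_jg-m}$. Summing over $m$,
$$E_u\big[e^{(|Y|-r_jg)/2};\,Y\in g\Pi_j\big]\le Cg^{\beta_j}e^{-r_jg}.\tag{6.4}$$
This proves the upper bound in (a).

For a leading $j$, fix a $d_j$-dimensional polytope $F_j'$ in the relative interior of $F_j$. The coordinates in $S_j$ are bounded away from zero on it. Let $D_j=(\gamma+b)F_j'+[1,2]^n$, which lies in $A_\gamma$. Both $D_j$ and its projection on $\mathbb R^S$ have volume of order $\gamma^{d_j}$. The nominal density on $D_j$ is of order $\gamma^{(\alpha-1)|S_j|}e^{-r\gamma}$. This proves (c) and the lower bound in (a).

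For (b), let $U$ be the union of the leading sets $g\Pi_j$. On these, (6.3) gives $\Delta_\gamma\le C(|y|-rg)$, so (6.4) and (a) give the first bound. For any other $j$, the right side of (6.4) is at most $C\gamma^{-c}\ell(\gamma)$. On $g\Pi_j$ we have $\gamma+\Delta_\gamma\le\gamma+2|y|\le C\gamma e^{(|y|-r_jg)/2}$. This gives the second bound.

Part (d) follows from (c) when $i\in S$. For $i\notin S$, conditioning on the other coordinates gives $\mu_\gamma(Y_i\ge1)\ge P_u(Y_i\ge1)$. ∎

### 6.2 One Update

Put $c_0=c_1^2/4$, and for a level $\tau$ let
$$\Omega(\tau)=N/\tau^\kappa,\qquad K(\tau)=\Omega(\tau)^{1/(4\alpha n)}.$$
We say that $v$ is *adapted to* $\tau$ if
$$v_i\ge c_0\sigma_i(\tau)\ \text{ for all } i,\qquad|v|\le(r+1)\tau,\qquad v_i\le K(\tau)\ \text{ for } i\notin S .$$
The next lemma shows that an update restores this property with the same constants, so errors do not accumulate. As in [1, 5], the region of large likelihood ratios is handled by a first-moment bound.

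**Lemma 6.3** *Fix $\Lambda>1$ and $\pi\in(0,1)$. There are $C,\varepsilon>0$, depending also on $\Lambda$ and $\pi$, with the following property. Put $\eta(\tau)=\tau^{-\varepsilon}+\Omega(\tau)^{-\varepsilon}$. Suppose that $\tau\ge C$, $\Omega(\tau)\ge C$, and $v$ is adapted to $\tau$.*

*(a) Let $\tau\le\gamma\le\Lambda\tau$ and $\pi N\le m\le N$. Let $Z_1,\dots,Z_m$ be i.i.d. from $P_v(\,\cdot\mid A_\gamma)$, and let $v'$ be their average with weights proportional to $W(Z_j,v)$. With probability at least $1-C\eta(\tau)$, the vector $v'$ is adapted to $\gamma$ and $|v'-v(\gamma)|\le C\eta(\tau)\gamma$.*

*(b) If $\tau=x$, the estimator (2.1) satisfies $E|\hat\ell/\ell(x)-1|\le C\eta(x)$.*

**Proof.** Write $\Omega,K,\eta$ for the values at $\tau$, and $\Delta=\Delta_\gamma$. We take $\varepsilon$ so small that each of the finitely many negative powers of $\tau$ and $\Omega$ below is at most $C\eta^2$.

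Adaptedness gives $\sum_iz_i/v_i\le(\Lambda/c_0)(r+\Delta(z))$ and $\prod_iv_i^\alpha\le C\tau^{\alpha|S|}\Omega^{1/4}$. By (6.1) and Lemma 6.2(a),
$$W(z,v)/\ell(\gamma)\le C\tau^\kappa\,\Omega^{1/4}e^{\alpha\Lambda\Delta(z)/c_0},\qquad z\in A_\gamma .$$
Let $G=\{z\in A_\gamma:\Delta(z)\le c_0\ln\Omega/(4\alpha\Lambda)\}$. Using Lemma 6.2(b) for the second estimate, we obtain
$$W/\ell(\gamma)\le CN\Omega^{-1/2}\ \text{ on }G,\qquad\mu_\gamma(G^c)\le C(\Omega^{-c}+\tau^{-c}).\tag{6.5}$$

Define
$$\langle\varphi\rangle=\frac{P_v(A_\gamma)}{m\,\ell(\gamma)}\sum_{j=1}^mW(Z_j,v)\varphi(Z_j).$$
Then $E\langle\varphi\rangle=\mu_\gamma(\varphi)$ and $v_i'=\langle z_i\rangle/\langle1\rangle$. For $0\le\varphi\le1$, (6.5) gives $\operatorname{Var}\langle\varphi I_G\rangle\le C\Omega^{-1/2}$. Hence
$$E|\langle\varphi\rangle-\mu_\gamma(\varphi)|\le C\Omega^{-1/4}+2\mu_\gamma(G^c)\le C\eta^2.\tag{6.6}$$
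The same splitting of the sum (2.1) into $G$ and $G^c$ proves (b). Lemma 6.2(b) also gives
$$E\langle\Delta\rangle=\mu_\gamma(\Delta)\le C\gamma^{1-c}\le C\eta^2\gamma.\tag{6.7}$$

Next we show that
$$P\big(\langle z_i\rangle>K/(2\Lambda)\big)\le C\eta,\qquad i\notin S.\tag{6.8}$$
Here $z_i\le\Delta$. If $K\ge\tau$, then (6.8) follows from (6.7) and Markov's inequality.

If $K<\tau$, then $N\le\tau^{5\alpha n}$. Applying (6.1) at a point of $(\gamma+b)F_j$, with $j$ leading, shows that $P_v(A_\gamma)\ge c$. Chernoff's bound gives $P_v(Y_i>h)\le2^\alpha e^{-\alpha h/(2K)}$. Take $h$ to be a sufficiently large constant times $K\ln\tau$. Outside an event of probability $C/\tau$, every $Z_j$ then has $i$-th coordinate at most $h$, so that
$$\langle z_i\rangle\le\langle\Delta I_U\rangle+h\langle I_{U^c}\rangle .$$
The right side has mean at most $C+CK\tau^{-c}\ln\tau\le C\eta^2K$. Markov's inequality again gives (6.8).

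Apply (6.6) to the functions $1$, $I_{\{z_i\ge c_1\sigma_i(\gamma)\}}$ and $\min\{z_i/(r\gamma),1\}$, for all $i$. With probability at least $1-C\eta$, all the corresponding errors are at most $\eta$, we have $\langle\Delta\rangle\le\eta\gamma$, and none of the events in (6.8) occurs. Since $\tau$ and $\Omega$ are large, we may assume $\eta\le c_1/2$. Then $1/2\le\langle1\rangle\le2$, and with Lemma 6.2(d) we get
$$v_i'\ge c_0\sigma_i(\gamma),\qquad|v'|\le r\gamma+2\langle\Delta\rangle\le(r+1)\gamma .$$
For $i\notin S$ we also get $v'_i\le K/\Lambda\le K(\gamma)$. Thus $v'$ is adapted to $\gamma$.

Finally, $0\le z_i-\min\{z_i,r\gamma\}\le\Delta$. Together with (6.7) this gives $|\langle z_i\rangle-v_i(\gamma)|\le C\eta\gamma$. Since $|\langle1\rangle-1|\le\eta$ and $|v(\gamma)|\le C\gamma$, the bound on $|v'-v(\gamma)|$ follows. ∎

### 6.3 The First Iterations

Let $q_t$ be the $(k+1)$-th largest sample value at iteration $t$, and put $g_t=0$ when step 3 does not apply. Define the *cut*
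$$\tau_t=\begin{cases}x&\text{if }\hat\gamma_t\ge x,\\ \max\{q_t,g_t\}&\text{otherwise.}\end{cases}$$
Then $\tau_t\le\hat\gamma_t$. Almost surely, the elite points are exactly those with $M>\tau_t$.

Let $(\gamma_t,v_t)$ be the sequence of Algorithm 3.1 run without stopping. When the safeguard is used, replace $\gamma_t$ by $\max\{\gamma_t,e^\delta\gamma_{t-1}\}$ for $t\ge1$ before computing $v_{t+1}$.

**Lemma 6.4** *Under the conditions of Theorem 6.1(i), $\gamma_t\to\infty$. For each fixed $t$, the probability that Algorithm 3.2 has stopped or enlarged $N$ by iteration $t$ tends to zero. Moreover, $(\hat\gamma_t,\tau_t,\hat v_{t+1})\to(\gamma_t,\gamma_t,v(\gamma_t))$ in probability.*

**Proof.** With the safeguard, $\gamma_t\ge e^{\delta t}\gamma_0$ and $\gamma_0>0$. Without it, (6.1) gives (5.1) with $\lambda=\ln(1/\rho)/(\alpha n)>1$. By Lemmas 2.1 and 5.2 the levels then increase beyond every bound.

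For the rest we use induction on $t$. Suppose that $\hat v_t\to v_t$, where $v_t\ge u$. By Scheffé's lemma and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $M(Z_j)$ converges uniformly, in probability, to the distribution function of $M$ under $P_{v_t}$. The latter is continuous. It is strictly increasing on $[M(0),\infty)$, because $M$ is continuous and unbounded and the density is positive.

Hence the $k$-th and $(k+1)$-th largest values converge to the $(1-\rho)$-quantile. If step 3 applies, a sample value above $g_t$ exists with probability tending to one, and the smallest such value converges to $e^\delta\gamma_{t-1}$. Since $x\to\infty$, this proves all the claims except the one on $\hat v_{t+1}$.

For fixed $\gamma$, consider
$$\frac1N\sum_jI_{\{M(Z_j)>\gamma\}}W(Z_j,\hat v_t)\quad\text{and}\quad\frac1N\sum_jI_{\{M(Z_j)>\gamma\}}W(Z_j,\hat v_t)Z_j .$$
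Their conditional means are $\ell(\gamma)$ and $\ell(\gamma)v(\gamma)$. By (6.1), their conditional variances are $O(1/N)$ when $\hat v_t$ is near $v_t$. Both averages are monotone in $\gamma$ and have continuous limits, so we may substitute $\tau_t$ for $\gamma$. Their ratio is then $\hat v_{t+1}$. ∎

### 6.4 Proof of Theorem 6.1

*Part (i): choice of constants.* Without the safeguard, choose $1<\lambda<\lambda'$ with $e^{-\alpha n\lambda'}>\rho$. With it, put $\lambda=e^\delta$ and $\lambda'=2\lambda$. In both cases let
$$\pi=\tfrac12\min\{\rho,e^{-\alpha n\lambda'}\},\qquad\Lambda=2(1+1/r+b)/\pi .$$
We have $0\le M(y)\le|y|/r+b$. By Markov's inequality, $P_v(A_{\Lambda\tau})\le\pi/2$ whenever $v$ is adapted to some $\tau\ge1$.

*Growth of the levels.* Condition on the past before iteration $t\ge1$. Suppose that the algorithm has not stopped or enlarged $N$, and that $v=\hat v_t$ is adapted to a large cut $\tau=\tau_{t-1}$. Since $\tau<x$, the number $\Omega(\tau)\ge\Omega(x)$ is large as well.

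The vector $v$ is a convex combination of the previous elite points. One of them, say $z$, therefore satisfies $\sum_iz_i/v_i\le n$. Since $M(z)\ge\hat\gamma_{t-1}\ge\tau$ and $\tau$ is large, (6.2) gives
$$M(\lambda'z)\ge\lambda'(\hat\gamma_{t-1}-b)-b\ge\lambda\hat\gamma_{t-1}.$$
By monotonicity and (6.1), $P_v(M\ge\lambda\hat\gamma_{t-1})\ge e^{-\alpha n\lambda'}$. Chebyshev's inequality shows that the following hold outside an event of probability $C/N$:

- Fewer than $\pi N$ sample points lie in $A_{\Lambda\tau}$.
- At least $\pi N$ sample points have $M\ge\lambda\hat\gamma_{t-1}$. Without the safeguard, at least $k+1$ do.

By the second property, $N$ is not enlarged and there are at least $\pi N$ elite points. By the first, $\tau_t\le\Lambda\tau$. If the algorithm stops, then $\tau_t=x>\tau$. If it does not, then $q_t\ge\lambda\hat\gamma_{t-1}$ without the safeguard, and $g_t=\lambda\hat\gamma_{t-1}$ with it. Thus
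$$\tau\le\tau_t\le\Lambda\tau,\qquad\text{and }\tau_t\ge\lambda\tau\text{ unless }t=T.\tag{6.9}$$

*The update.* The cut $\tau_t$ is one of the three numbers $q_t$, $g_t$ and $x$. Let $\gamma$ be any one of them. Given $\gamma$ and the set of indices $j$ with $M(Z_j)>\gamma$, the corresponding points are i.i.d. from $P_v(\,\cdot\mid A_\gamma)$. For $g_t$ and $x$ this holds because they are determined by the past. For $q_t$ it is the usual property of order statistics from an atomless law.

Apply Lemma 6.3(a) to each of the three numbers, on the event that it lies in $[\tau,\Lambda\tau]$ and has at least $\pi N$ points above it. Take a union bound, and note that $1/N\le\eta(\tau)$. With conditional probability at least $1-C\eta(\tau)$, the sample size is unchanged, (6.9) holds, and
$$\hat v_{t+1}\text{ is adapted to }\tau_t,\qquad|\hat v_{t+1}-v(\tau_t)|\le C\eta(\tau)\tau_t.\tag{6.10}$$
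Call such an iteration *successful*.

*Summing the errors.* Fix $t_0$ so that $\bar\gamma=\gamma_{t_0}$ is large. Lemma 6.2 gives
$$v_i(\bar\gamma)\ge4c_0\sigma_i(\bar\gamma),\qquad|v(\bar\gamma)|\le r\bar\gamma+C\bar\gamma^{1-c}<(r+1)\bar\gamma .$$
Also $K(2\bar\gamma)\to\infty$ as $N\to\infty$. By Lemma 6.4, with probability tending to one, $\tau_{t_0}\in[\bar\gamma/2,2\bar\gamma]$ and $\hat v_{t_0+1}$ is adapted to $\tau_{t_0}$.

Along any run of successful iterations after $t_0$, the cuts before the stopping time grow by a factor at least $\lambda$ and stay below $x$. Since $\kappa>0$, both terms of $\eta$ sum geometrically along these cuts:
$$\sum_t\eta(\tau_t)\le C\big(\bar\gamma^{-\varepsilon}+\Omega(x)^{-\varepsilon}\big).$$
We decompose according to the first unsuccessful iteration after $t_0$. The probability that there is one has upper limit at most $C\bar\gamma^{-\varepsilon}$ as $x\to\infty$, with $C$ independent of $t_0$.

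If all iterations succeed, then (6.9) gives
$$\lambda^{T-1-t_0}\bar\gamma/2\le x\le2\Lambda^{T-t_0}\bar\gamma .$$
So $\ln x/(2\ln\Lambda)\le T\le2\ln x/\ln\lambda$ for large $x$. Moreover $x/\Lambda\le\tau_{T-1}<x$, so $\eta(\tau_{T-1})\to0$. Since $|v(x)|\ge r(x-b)$, (6.10) gives the claim on $\hat v$. It also shows that $\hat v$ is adapted to $x$, so Lemma 6.3(b) gives the claim on $\hat\ell$. Letting $t_0\to\infty$ completes the proof of (i).

*Part (ii).* Let $w=\min_{i\in S}v_i$, and choose a leading $j$ such that the minimum is attained in $S_j$. Take $D_j$ from Lemma 6.2(c) at level $x$. On the projection of $D_j$, the density of $(Y_i)_{i\in S}$ under $P_v$ is at most
$$Cx^{(\alpha-1)|S_j|}w^{-\alpha|S|}e^{-cx/w}\le Cx^{(\alpha-1)|S_j|-\alpha|S|}.$$
Hence $p:=P_v(D_j)\le Cx^{-\kappa}$, uniformly in $v$.

For large $x$, the sample misses $D_j$ with probability $(1-p)^N\ge e^{-2CB}$. Given that it does, the mean of $\hat\ell/\ell(x)$ is
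$$\frac{1-\mu_x(D_j)}{1-p}\le1-2c'$$
for a constant $c'>0$. By Markov's inequality, $\hat\ell\le(1-c')\ell(x)$ with conditional probability at least $c'$. Take $\varepsilon=c'e^{-2CB}$. ∎

By Lemma 6.2(a), $L\sim rx$, so the condition on the sample size reads $N/L^\kappa\to\infty$. With probability tending to one, the algorithm evaluates $M$ only $O(N\ln L)$ times. It does not use the representation (6.2), and $N/x^{\alpha n}\to\infty$ is sufficient whatever the value of $\kappa$.

## 7 Applications

### 7.1 The Flow Line

In the production model of [10, section 6.1], $q$ jobs pass in order through $m$ machines. Service times at machine $i$ are exponential with mean $u_i$. The completion time is the maximum of $\sum u_iy_{ih}$ over the monotone lattice paths from $(1,1)$ to $(m,q)$, the sum running over the cells $(i,h)$ of the path.

Each path gives one set $\Pi_j$. All paths have $r_j=1/\max_iu_i$, and $F_j$ is a simplex with one vertex for each cell of the path that has the largest mean. Two cases are of interest.

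- If one machine is strictly the slowest, the only leading path runs through all $q$ of its cells. Then $|S|=q$ and $\beta=q-1$, so $\kappa=1$ for a line of any size.
- If all means are equal, every path is leading. Then $|S|=mq$ and $\beta=m+q-2$, so $\kappa=(m-1)(q-1)+1$.

The instances in Tables 1 and 2 of [10] both have 50 inputs, but their exponents are 1 and 37. By Theorem 6.1(ii), the large exponent in the second case comes from the sampling family, and no way of tuning the parameter can lower it.

### 7.2 Heavy-Tailed Inputs

Let $X_1,\dots,X_n$ be independent and positive, with distribution functions $F_i$ that are continuous and strictly increasing on $[0,\infty)$. Suppose that $1-F_i(t)$ lies between positive constant multiples of $(1+t)^{-\nu_i}$, where $\nu_i>0$. Let $H$ have the form $M_0$ in (6.2).

The variables $Y_i=-\ln(1-F_i(X_i))$ are standard exponential, and $1+X_i$ is comparable to $e^{Y_i/\nu_i}$. Therefore $M=\ln(1+H(X))$, viewed as a function of $Y$, is within a bounded distance of
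$$\max_j\min_l\max\{y_i/\nu_i:(a_{jl})_i>0\}.$$
Distributing the minimum over the inner maximum puts this in the form (6.2). Theorem 6.1 thus applies, with $\alpha=1$, to the CE method with hazard rate twisting for networks with Pareto-type inputs.

## 8 Concluding Remarks

The convergence theorem of [10] guarantees termination at an unspecified cost. For monotone models under Assumption 1, we have determined when the method with exact expectations can keep its quantile parameter fixed. For networks with gamma inputs, we have shown that the sampled method is consistent at the smallest order of sample size that any parameter in the family allows.

These sharper conclusions need more structure than [10] assumes. We have excluded atoms in $M(Y)$, and hence finite support distributions. Theorem 6.1 is asymptotic for a fixed model, and its proof does not show how the constants depend on $n$. It would be useful to quantify that dependence, and to learn whether a similar theorem holds for every family satisfying condition (c) of Theorem 5.3.
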